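# Condensation on the Central Path of Alternating Minimization Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior point alternating minimization (AM) trains a network of $M$ agents by placing a logarithmic barrier on the gating probabilities and following the central path. This paper determines where the agents of a large network lie on that path. The barrier is shown to act on every agent through the logarithmic potential of the data. For codebooks the limiting distribution of agents is found exactly, and below an explicit critical barrier parameter a positive fraction of them condenses at the potential's minimum. For regression networks with $N\ge2$ inputs and a generic target, that minimum lies off the data, and agents collected there are never released. A run that visits the central path at a suitable early stage keeps only $O(M^{N/(N+2)})$ agents in use, whatever its step sizes. Its error then exceeds the optimum by a factor of order at least $M^{4/(N(N+2))}$.

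## 1 Introduction

Lemmon and Szymanski [1] proposed training radial basis function and linear regressor networks with a path following method from linear programming (LP) [2]. Their algorithm relaxes a logarithmic barrier on the gating probabilities while it refits the agents, and it damps both steps in order to stay near the central path. In an LP it is always good to be on the central path. Whether this remains true when the agents move depends on where the barrier puts them, a question that does not appear to have been studied.

Without a barrier, the placement of a large codebook is described by Zador's theorem [3, 4] and its variational form [5]. The closest earlier result is due to Hardin, Saff and Vlasiuk [6, Theorem 1.3], who add a prescribed external field and obtain a limiting point density. Collapse of all codepoints to the mean under strong smoothing is known for entropic regularization [7, 8] and for fuzzy $c$-means [9]. The effect found here is different, since it persists while the error tends to zero.

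This paper shows that the logarithmic barrier generates an external field of its own. There are three principal results. The first gives the large-network limit of the central path for codebooks. Above a critical parameter the limit is a density of the form found in [6]. Below it that density cannot be normalized, and the surplus agents accumulate at the field's minimum, as particles do in Bose–Einstein condensation. The second result shows that AM never recovers these agents if the minimum lies off the data. The third shows that this is the generic case for the regression networks of [1].

## 2 Problem Statement

Let the input $z\in\mathbb R^N$ have a law $P$ with bounded density $p$ and compact support $S$. Let the target $f:S\to\mathbb R$ be Lipschitz. An agent with parameter $w=(\theta,\omega)$ has error

$$d(w,z)=\kappa\,(f(z)-\theta^Tz)^2+\|\omega-z\|^2. \tag{1}$$

This is the error of [1] with $\kappa_e=\kappa$ and $\kappa_c=1$. When $\kappa=0$ we drop $\theta$ and call the network a *codebook*. When $\kappa>0$ we assume $0\notin S$, because the regressors have no intercept. Every $z\in S$ is then fitted exactly by $w_z=(f(z)z/\|z\|^2,z)$, or by $w_z=z$ for a codebook.

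The *potential* of the data is

$$U(w)=E\log d(w,z). \tag{2}$$

It is continuous because $p$ is bounded. It tends to infinity with $\|w\|$, since $d\to\infty$ in probability while the negative part of $\log d$ has bounded mean.

As in Theorem 2 of [1], the parameters are bounded. They range over a closed ball $K$, taken large enough that every $w_z$ and every minimizer of $U$ on $K$ is interior. Put

$$u_*=\min_K U,\qquad W=U-u_*,\qquad q=\frac N{N+2}.$$

A parameter $w$ is *attached* if $d(w,z)=0$ for some $z\in S$. The problem is *detached* if no minimizer of $U$ is attached.

For a network $\Theta=(\Theta_1,\dots,\Theta_M)\in K^M$, write $d_m=d(\Theta_m,z)$, $d_{\min}=\min_m d_m$ and $D(\Theta)=E\,d_{\min}$. Agent $m$ is *live* if $d_m=d_{\min}$ somewhere on $S$, and *dead* otherwise. Constants $c,C>0$ may depend on $P,f,\kappa,K$, but never on $M$.

Two elementary facts will be used. First, the least error achievable with $j$ agents satisfies

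$$c\,j^{-2/N}\le \min D\le C\,j^{-2/N}. \tag{3}$$

The lower bound holds because $p$ is bounded. For the upper bound, use the agents $w_z$ with $z$ in a $Cj^{-1/N}$-net of $S$. Second, uniformly in $M$ and $\Theta$,

$$D\to0\quad\text{implies}\quad \max_S d_{\min}\to0. \tag{4}$$

Indeed, $d_{\min}$ is $C$-Lipschitz, and balls of a fixed radius centered in $S$ have probability bounded away from zero.

The training set consists of equally weighted inputs $z_1,\dots,z_R\in S$, whose average is denoted by $\hat E$. It is assumed fine enough that

$$|\hat Eg-Eg|\le M^{-1-2/N}\operatorname{Lip}(g) \tag{5}$$

for all Lipschitz $g$. An independent sample of size polynomial in $M$ has this property with high probability. Note that (5) forces $R\to\infty$ with $M$. By (3), the training error $\hat E d_{\min}$ equals $(1+O(1/M))D$, so the results for $D$ apply to it as well.

Training minimizes $\bar d(Q,\Theta)=\hat E\sum_mQ_md_m$ over $\Theta$ and the $n=MR$ gating probabilities $Q_{im}\ge0$, where $\sum_mQ_{im}=1$.

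## 3 Training Algorithm

Up to an additive constant, the barrier objective of [1] is

$$B_\alpha(Q,\Theta)=\alpha\,\bar d(Q,\Theta)-\sum_{i,m}\log(MQ_{im}). \tag{6}$$

With this constant the barrier term is nonnegative. The global minimizers of (6) are the *central points*, and their locus is the *central path*. Throughout, $a=\alpha/R$ denotes the barrier parameter per sample.

The gating probabilities can be eliminated. Let $d_{im}=d(\Theta_m,z_i)$. Given multipliers $\lambda_i<d_{\min}(z_i)$, put

$$e_{im}=aQ_{im}(d_{im}-\lambda_i)-1. \tag{7}$$

Substitution in (6) gives

$$\frac{B_\alpha}R=\hat E\Big[a\lambda+\sum_m\log(d_m-\lambda)\Big]+M+M\log\frac aM+\frac1R\sum_{i,m}\big(e_{im}-\log(1+e_{im})\big). \tag{8}$$

Define

$$\varphi(z)=\max_{\lambda<d_{\min}}\Big[a\lambda+\sum_m\log(d_m-\lambda)\Big],\qquad \hat F_a(\Theta)=\hat E\varphi,\qquad F_a(\Theta)=E\varphi. \tag{9}$$

The maximizer solves $\sum_m(d_m-\lambda)^{-1}=a$, so it satisfies $\lambda\ge-M/a$. At this multiplier, $e=0$ defines a feasible $Q$. The last sum in (8) is nonnegative, and therefore

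$$\Psi_a(\Theta):=\frac1\alpha\min_QB_\alpha=\frac1a\Big(\hat F_a(\Theta)+M+M\log\frac aM\Big). \tag{10}$$

By (6), $\Psi_a$ is nonincreasing in $a$ and is at least $\hat Ed_{\min}$. The same identity for a single input shows that $\varphi$ is $a$-Lipschitz in $(d_m)$ for the maximum norm. Hence (5) gives

$$|\hat F_a-F_a|\le CaM^{-1-2/N}. \tag{11}$$

Call $\Theta$ *$\Gamma$-central at $a$* if $\hat F_a(\Theta)\le\min\hat F_a+\Gamma$. Central points have $\Gamma=0$. The value $\Gamma=M$ allows $\Psi_a$ to exceed its minimum by the whole duality gap $n/\alpha$.

The algorithm of [1] measures the accuracy of a $Q$-update by a projected gradient norm $\delta(Q,\alpha,\Theta)$. Writing out the projection gives $\delta=\min_\lambda\|e\|_2$, with $e$ as in (7). We consider the following class of iterations.

**Algorithm 1.** A *run* repeats three steps.

1. Choose $\alpha_{k+1}\ge\alpha_k$.
2. *$Q$-update.* Choose a strictly feasible $Q^{(k+1)}$ with $\delta_{k+1}:=\delta(Q^{(k+1)},\alpha_{k+1},\Theta^{(k)})\le1/2$.
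3. *$\Theta$-update.* Let $\Theta^*$ minimize $\bar d(Q^{(k+1)},\cdot)$ on $K^M$. Choose any $\gamma_k\in[0,1]$ and set $\Theta^{(k+1)}=(1-\gamma_k)\Theta^{(k)}+\gamma_k\Theta^*$.

The accumulated inaccuracy is required not to exceed the duality gap:

$$\sum_{j>k}\delta_j^2/\alpha_j\le n/\alpha_k\quad\text{for every }k. \tag{12}$$

The tolerance $1/2$ is the one used in [1]. Condition (12) is automatic for the schedule $\alpha_{k+1}=\alpha_k(1+\nu/\sqrt n)$ of [1] when $\nu\ge1/(4\sqrt n)$. It holds for every schedule when the $Q$-updates are exact.

## 4 Theoretical Results

This section first locates the central points and then follows a run that starts near one. The first result says that the barrier charges the price $U(w)$ for an agent placed at $w$.

**Proposition 1** *For all $a$ and $\Theta$, $F_a(\Theta)\ge\sum_mU(\Theta_m)$. If $a=\tau M^{1+2/N}$ with $\tau>0$ fixed, then as $M\to\infty$, uniformly in $\Theta$,*

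$$\frac{\hat F_a(\Theta)}M\le\tau M^{2/N}D(\Theta)+\frac1M\sum_mU(\Theta_m)+o(1). \tag{13}$$

*Along any sequence with $\hat F_a\le O(M)$, one has $D=O(M^{-2/N})$, and the two sides of (13) differ by $o(1)$.*

**Proof:** In (13) we may replace $\hat F_a$ by $F_a$, because of (11). The maximizer in (9) lies in $[-M/a,d_{\min})$, so

$$\varphi\le a\,d_{\min}+\sum_m\log(d_m+M/a).$$

By Dini's theorem, $E\log(d(w,z)+s)\to U(w)$ uniformly on $K$ as $s\downarrow0$. This proves (13).

For the lower bounds, note that $d_{\min}>0$ almost surely, and take $\lambda=(1-\eta)d_{\min}$ with $0<\eta\le1$. Concavity gives $\log(1-(1-\eta)x)\ge x\log\eta$ on $[0,1]$. Thus

$$F_a\ge(1-\eta)aD+\sum_mU(\Theta_m)-\log(1/\eta)\sum_mE\frac{d_{\min}}{d_m}. \tag{14}$$

The choice $\eta=1$ proves the first claim. Since $d_{\min}/d_m\le1$, the choice $\eta=1/2$ shows that $\hat F_a\le O(M)$ implies $aD=O(M)$. In that case $D\to0$ and, uniformly in $m$,

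$$E\frac{d_{\min}}{d_m}\le P(d_m\le\sqrt D)+\sqrt D\le CD^{N/4}+\sqrt D\to0.$$

Divide (14) by $M$, let $M\to\infty$, and then let $\eta\to0$. $\square$

For codebooks the resulting problem can be solved exactly. We use Zador's theorem in the following form [4, Theorem 6.2]. There is a constant $Z_N>0$ such that, for every integrable $g\ge0$ with compact support,

$$\lim_{j\to\infty}j^{2/N}\min_{|A|\le j}\int\operatorname{dist}(z,A)^2g(z)\,dz=Z_N\Big(\int g^q\Big)^{1/q}. \tag{15}$$

In the next theorem and its proof, Lebesgue integrals are taken over $\{p>0\}$. Define

$$\rho_t=\Big(\frac{2\tau Z_N}N\cdot\frac p{W+t}\Big)^q,\qquad \tau_c=\frac N{2Z_N}\Big(\int(p/W)^q\Big)^{-1/q}, \tag{16}$$

with $\rho_t=0$ where $p=0$, and with $\tau_c=0$ if the integral diverges. Then $\int\rho_0=(\tau/\tau_c)^q$, and $\int\rho_t$ decreases continuously from this value to zero as $t$ increases. If $\tau\ge\tau_c$, let $t\ge0$ solve $\int\rho_t=1$. If $\tau<\tau_c$, let $t=0$. Write $\rho=\rho_t$.

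**Theorem 1** *Let $\kappa=0$ and fix $\tau>0$. For each $M$, let $\Theta$ be $o(M)$-central at $a=\tau M^{1+2/N}$, and let $\mu_M$ be the empirical distribution of its agents. Every weak limit point of $\mu_M$ has the form $\rho\,dz+\mu_0$. If $\tau\ge\tau_c$, then $\mu_0=0$. If $\tau<\tau_c$, then $\mu_0$ is carried by the minimizers of $U$ and has mass*

$$1-(\tau/\tau_c)^{N/(N+2)}. \tag{17}$$

*In both cases $M^{2/N}D\to Z_N\int p\rho^{-2/N}$.*

**Proof:** The proof matches two bounds on the right side of (13), using the localization to cubes that is standard in quantization theory [4, 5]. Put

$$\mathcal E=\tau Z_N\int p\rho^{-2/N}+\int W\rho,$$

which is finite by (16).

*Upper bound.* Fix a grid of small cubes. For each cube $T$ with $P(T)>0$, take $\lfloor M\int_T\rho\rfloor$ points that are optimal in (15) for $g=p1_T$. By projection they may be taken in $\overline T\cap K$. Put all remaining agents at a minimizer of $U$. Hölder's inequality gives

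$$\Big(\int_Tp^q\Big)^{1/q}\Big(\int_T\rho\Big)^{-2/N}\le\int_Tp\rho^{-2/N}.$$

So this network has $\limsup M^{2/N}D\le Z_N\int p\rho^{-2/N}$. Its average value of $W$ exceeds $\int W\rho$ by at most the largest oscillation of $W$ on a cube. Applying (13) and refining the grid gives

$$\limsup\,\min\hat F_a/M\le u_*+\mathcal E.$$

Proposition 1 now applies to the given networks. It shows that $D\to0$ and

$$\limsup\Big(\tau M^{2/N}D+\int W\,d\mu_M\Big)\le\mathcal E. \tag{18}$$

*Lower bound.* Pass to a subsequence with $\mu_M\to\mu$, and let $\tilde\rho$ be the density of the absolutely continuous part of $\mu$. Let $T$ be a closed dyadic cube with $P(T)>0$, and let $T'$ be a compact subset of its interior. By (4), for large $M$ every point of $T'\cap S$ has its nearest agent in $T$. There are at most $M(\mu(T)+o(1))$ agents in $T$.

Apply (15) to $p1_{T'}$, let $T'$ exhaust the interior, and sum over the cubes of one generation. Since $1/q-2/N=1$,

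$$\liminf M^{2/N}D\ge Z_N\sum_T|T|\Big(\frac1{|T|}\int_Tp^q\Big)^{1/q}\Big(\frac{\mu(T)}{|T|}\Big)^{-2/N}.$$

As the cubes shrink, Lebesgue's differentiation theorem and Fatou's lemma give

$$\liminf M^{2/N}D\ge Z_N\int p\tilde\rho^{-2/N}. \tag{19}$$

*Identification.* Let $\mu_0=\mu-\tilde\rho1_{\{p>0\}}dz$, and let

$$L_z(x)=\tau Z_Np(z)x^{-2/N}+(W(z)+t)x.$$

In both phases $t\int\rho=t=t\mu(K)$. Hence (18) and (19) imply

$$\int L_z(\tilde\rho)\,dz+\int(W+t)\,d\mu_0\le\int L_z(\rho)\,dz.$$

For almost every $z$ with $p(z)>0$, the unique minimizer of $L_z$ is $\rho(z)$. It follows that $\tilde\rho=\rho$ there, and that $\mu_0$ is carried by $\{W+t=0\}$. Its mass is $1-\int\rho$.

Finally, $\int W\,d\mu=\int W\rho$, so (18) and (19) give the stated limit of the error. This limit is the same for every subsequence. $\square$

Since $2q<N$, the critical value $\tau_c$ is positive whenever $U$ has finitely many minimizers and grows at least quadratically near them. It is also positive for every detached problem. Condensation therefore occurs in all dimensions.

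On the central path the condensate drains as $\tau$ increases. The next result, valid for every $\kappa\ge0$, shows that a run cannot drain a detached condensate.

**Proposition 2** *Suppose the problem is detached. There are $u>u_*$ and $\epsilon>0$ such that the following holds for all large $M$. If a run has $\Psi_{a_k}(\Theta^{(k)})\le\epsilon$ and $M/a_k\le\epsilon$, then every agent with $U(\Theta_m^{(k)})\le u$ is dead at iteration $k$ and at all later iterations.*

**Proof:** The proof shows that the update of such an agent is, up to a small error, a majorization step for $U$.

*The trap.* The potential is smooth on the open set of unattached parameters. For $u$ slightly above $u_*$, the compact set $V=\{w\in K:U(w)\le u\}$ lies in that open set and in the interior of $K$. By Sard's theorem we may choose such a $u$ to be a regular value. Choose $\sigma>0$ with $d\ge\sigma$ on $V\times S$.

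For $w\in V$ and $w'\in K$, define

$$G(w',w)=E\frac{d(w',z)}{d(w,z)}-1,\qquad G_*(w)=\min_{w'\in K}G(w',w)\le0.$$

Since $\log x\le x-1$,

$$U(w')-U(w)\le G(w',w). \tag{20}$$

The function $G(\cdot,w)$ is convex, vanishes at $w$, and has gradient $\nabla U(w)$ there. So the continuous function $G_*$ is negative on $\{U=u\}$. By compactness there is $b>0$ such that

$$G_*(w)\le-b\quad\text{whenever }w\in V\text{ and }U(w)\ge u-b. \tag{21}$$

*The multipliers remain small.* At a $Q$-update, take the multipliers $\lambda_i$ that attain $\delta$. Then $|e_{im}|\le1/2$, so (7) gives $\lambda_i<d_{\min}(z_i)$. Summing (7) over $m$ gives $\lambda_i\ge-3M/(2a)$.

For $|e|\le1/2$ we have $e-\log(1+e)\le e^2$. By (8), the $Q$-update therefore comes within $\delta^2$ of $\min_QB_\alpha$. The $\Theta$-update does not increase $B_\alpha$, by convexity. Hence

$$\Psi_{a_{j+1}}(\Theta^{(j+1)})\le\Psi_{a_j}(\Theta^{(j)})+\delta_{j+1}^2/\alpha_{j+1}.$$

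By (12), $\Psi\le2\epsilon$ from iteration $k$ on. By (5), $D\le3\epsilon$ from then on if $M$ is large. Given $0<\eta<\sigma/2$, statement (4) lets us choose $\epsilon$ so that, from iteration $k$ on,

$$\max_Sd_{\min}\le\eta\quad\text{and}\quad|\lambda_i|\le\eta.$$

In particular, every agent in $V$ is dead.

*The trap is invariant.* Let agent $m$ be at $w\in V$. By (7), its undamped update $w^*$ minimizes

$$\hat G(w')=\frac1R\sum_i(1+e_{im})\frac{d(w',z_i)}{d(w,z_i)-\lambda_i}-1$$

over $K$. By Cauchy–Schwarz, $R^{-1}\sum_i|e_{im}|\le R^{-1/2}$. Together with (5) and $d(w,\cdot)\ge\sigma$, this gives

$$\max_K|\hat G-G(\cdot,w)|\le C(\eta+R^{-1/2}+M^{-1-2/N}).$$

Choose $\eta$ small and $M$ large so that the right side is at most $b/2$. Then $G(w^*,w)\le G_*(w)+b$. By (20) and convexity, the new parameter $w^+=(1-\gamma)w+\gamma w^*$ satisfies

$$U(w^+)\le U(w)+\gamma\,(G_*(w)+b).$$

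If $U(w)\ge u-b$, then (21) shows that $U$ does not increase. Otherwise it increases by at most $b$. In both cases $w^+\in V$. $\square$

**Theorem 2** *Suppose the problem is detached. There are constants $\beta,C,c$ such that the following holds for all large $M$. If some iterate of a run is $\Gamma$-central at its barrier parameter $a$, where $\beta M\le a\le M^{1+2/N}$, then every later iterate has at most $C(a^q+\Gamma)$ live agents and has error*

$$D\ge c\,(a^q+\Gamma)^{-2/N}. \tag{22}$$

**Proof:** The case $\Gamma\ge M$ follows from (3), so assume $\Gamma<M$. Take $u,\sigma,\epsilon$ from Proposition 2 and its proof, and let $\beta\ge\max(1,1/\sigma)$.

Form a comparison network by placing $j=\lceil a^q\rceil\le M$ agents as in the upper bound of (3). Place the other $M-j$ agents at a minimizer $w_*$ of $U$. Let $\lambda$ be the maximizer in (9) for this network, and put $\lambda_-=\max(-\lambda,0)\le1$. Since $d(w_*,z)\ge\sigma$,

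$$\varphi\le a\,d_{\min}-a\lambda_-+(M-j)\big(\log d(w_*,z)+\lambda_-/\sigma\big)+Cj.$$

The terms in $\lambda_-$ have a nonpositive sum because $a\ge M/\sigma$. Taking expectations gives

$$\min F_a\le Mu_*+Caj^{-2/N}+Cj\le Mu_*+Ca^q. \tag{23}$$

For the $\Gamma$-central iterate, (11), (23) and the first claim of Proposition 1 give

$$\sum_mW(\Theta_m)\le Ca^q+\Gamma.$$

So at most $(Ca^q+\Gamma)/(u-u_*)$ agents have $U>u$. The same bounds give $\hat F_a\le CM$, and then (10) gives

$$\Psi_a\le\frac Ma\Big(C+\log\frac aM\Big).$$

For large $\beta$, both this quantity and $M/a$ are at most $\epsilon$. By Proposition 2, all agents with $U\le u$ remain dead. Dead agents do not affect $D$, so (22) follows from (3). $\square$

Take $a=\beta M$ and $\Gamma\le M^q$, which includes starting exactly on the central path. The run then has

$$O(M^{N/(N+2)})\text{ live agents}\qquad\text{and}\qquad D\ge cM^{-2/(N+2)} \tag{24}$$

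forever, while the optimal error is of order $M^{-2/N}$. By Proposition 1, the run is not even $O(M)$-central when it reaches $a=M^{1+2/N}$. No choice of step sizes follows the central path across this range.

For detached codebooks, Theorem 1 supplies explicit constants. Suppose an iterate is $o(M)$-central at $a=\tau M^{1+2/N}$ with $\tau<\tau_c$. Then $\Psi_a\to0$, and the open set $\{U<u\}$ contains the condensate. By Proposition 2, at least the fraction (17) of the agents, less $o(1)$, remains dead. By (15), every later error is at least $(\tau_c/\tau)^{2/(N+2)}-o(1)$ times the optimum.

It remains to decide which problems are detached. For fixed $K$, call a target *admissible* if the interiority conditions of Section 2 hold. Every Lipschitz target is admissible for all large $K$.

**Theorem 3**

*(i) Let $\kappa>0$ and $N\ge2$. For every $P$, the detached targets are open and dense, in the Lipschitz norm, among the admissible targets.*

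*(ii) Let $\kappa=0$. No problem with $N\le2$ is detached. If $N\ge3$, every rotation invariant $P$ with $0\notin S$ is detached.*

**Proof:** (i) An attached critical point of $U$ satisfies $2N+1$ equations in $2N$ unknowns. The proof makes this count rigorous by a transversality argument. Write $U_f$ for the potential of the target $f$.

*Regularity.* Let $r=f(z)-\theta^Tz$ and $v=(\sqrt\kappa\,r,\omega-z)$, so that $d=\|v\|^2$. The derivatives of $\log d$ with respect to $w$ and to the value $f(z)$ are bounded linear functions of $v/\|v\|^2$, with coefficients depending only on $z$. Fix $h$ with $2N/(2N+1)<h<1$. Then

$$\Big\|\frac v{\|v\|^2}-\frac{\tilde v}{\|\tilde v\|^2}\Big\|=\frac{\|v-\tilde v\|}{\|v\|\|\tilde v\|}\le\frac{2\|v-\tilde v\|^h}{\min(\|v\|,\|\tilde v\|)^{1+h}}.$$

We have $\|v\|\ge\|\omega-z\|$ and $1+h<N$, so these singularities are integrable, uniformly in $\omega$. It follows that $U_f(w)$ is continuous in $(f,w)$ and is $C^1$ in $w$, with

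$$\|\nabla U_f(w)-\nabla U_g(\tilde w)\|\le C(\|f-g\|_\infty+\|w-\tilde w\|)^h. \tag{25}$$

By compactness of $K$, admissibility and detachment are open conditions.

*A preliminary perturbation.* To prove density, we may assume that no nonzero polynomial in $(z,y)$ of degree at most three vanishes on the graph of $f$. Indeed, $S$ has positive measure, so one can choose points $(\bar z_l,y_l)$ successively, with distinct $\bar z_l\in S$, on which these polynomials have a nonsingular square evaluation matrix. Its determinant is a nonzero polynomial in the $y_l$. It is therefore nonzero at values arbitrarily close to $f(\bar z_l)$, and small smooth bumps give $f$ those values.

*Perturbation directions.* Fix $w_0=(\theta_0,\omega_0)\in K$. The derivative of $\nabla_w\log d$ with respect to the value $f(z)$ is

$$H_f(w,z)=-\frac{2\kappa}{d^2}\Big((\|\omega-z\|^2-\kappa r^2)\,z,\ \ 2r(\omega-z)\Big).$$

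The vectors $E[\psi H_f(w_0,\cdot)]$, for smooth $\psi$ vanishing near $\omega_0$, span $\mathbb R^{2N}$. Otherwise some $(\xi,\zeta)\ne0$ would satisfy

$$(\|\omega_0-z\|^2-\kappa r^2)\,\xi^Tz+2r\,\zeta^T(\omega_0-z)=0$$

almost surely, and hence on all of $S$. With $r=y-\theta_0^Tz$, the left side is a nonzero polynomial of degree at most three. This was excluded above.

Choose $\psi_1,\dots,\psi_{2N}$ whose vectors form an invertible matrix $A$. For a target $g$ and $s=(s_0,s')\in\mathbb R\times\mathbb R^{2N}$, put

$$g_s=g+s_0+\sum_ls'_l\psi_l.$$

Let $\mathcal B$ be a closed ball about $w_0$ on which $\omega$ stays away from the supports of the $\psi_l$. For $w\in\mathcal B$, the Jacobian of $\nabla U_{g_s}(w)$ in $s'$ has columns $E[\psi_lH_{g_s}(w,\cdot)]$. These are continuous in $(g,s,w)$.

Shrink $\mathcal B$, restrict $g$ to an open neighborhood $\mathcal N$ of $f$, and restrict $s$ to a small cube about zero. The Jacobian then differs from $A$ by less than half the least singular value of $A$. Consequently

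$$\|\nabla U_{g_{(s_0,s')}}(w)-\nabla U_{g_{(s_0,\tilde s')}}(w)\|\ge c\|s'-\tilde s'\|. \tag{26}$$

*The dimension count.* Fix $g\in\mathcal N$. Call $s$ *bad* if $U_{g_s}$ has an attached critical point $w\in\mathcal B$. Attachment means that $\omega\in S$ and $s_0=\theta^T\omega-g(\omega)$. Two such pairs $(w,s)$ and $(\tilde w,\tilde s)$ therefore satisfy $|s_0-\tilde s_0|\le C\|w-\tilde w\|$. Both gradients vanish, so (25) and (26) give

$$\|s'-\tilde s'\|\le C\|w-\tilde w\|^h.$$

The bad set is thus the image of a subset of $\mathbb R^{2N}$ under an $h$-Hölder map. Its Hausdorff dimension is at most $2N/h<2N+1$, so there are arbitrarily small $s$ that are not bad.

Hence the targets with no attached critical point in $\mathcal B$ are dense in $\mathcal N$. They form an open set by (25) and compactness. Cover $K$ with finitely many such balls and intersect the corresponding open dense sets near $f$. This produces admissible targets, arbitrarily close to $f$, with no attached critical point in $K$. Their minimizers are interior critical points, so they are detached.

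(ii) Off $S$ we have $\Delta U=2(N-2)E\|\omega-z\|^{-2}$. If $N\le2$, then $U$ is superharmonic there. If a minimizer lies off $S$, the strong minimum principle makes $U$ constant on that minimizer's component of $\operatorname{int}K\setminus S$. The boundary of this component meets $S$, so some point of $S$ is also a minimizer.

If $N\ge3$, then $U$ is strictly subharmonic on $\mathbb R^N$. For rotation invariant $P$, the value $U(\omega)$ is a spherical mean about the origin, so $U(\omega)>U(0)$ for $\omega\ne0$. The only minimizer is $0\notin S$. $\square$

## 5 Examples

Let $\kappa=0$ and let the inputs be uniform on the unit disc. Then $U(\omega)=\|\omega\|^2-1$ on the disc, and $Z_2=5/(18\sqrt3)$ [4]. Formula (16) gives

$$\tau_c=\frac{9\sqrt3}{10\pi}\approx0.496.$$

Take $a=\tau M^2$ with $\tau<\tau_c$, and put $\chi=\sqrt{\tau/\tau_c}$. The agents of a central point converge to the density $\chi/(2\pi\|\omega\|)$ together with an atom of mass $1-\chi$ at the center. The error tends to $4/(3\chi)$ times the optimum. At $\tau=\tau_c/4$, half of the network converges to a single point, although the data are uniform.

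The disc is not detached, so Theorem 2 does not apply to it. It does apply to uniform data on a spherical shell in $\mathbb R^3$. A run through the central point at $a=\beta M$ then keeps $O(M^{3/5})$ live codepoints.

For a regression network with two inputs, any input density as in Section 2 and a generic target, such a run keeps $O(\sqrt M)$ live agents. Its error stays above $cM^{-1/2}$, while the optimum is of order $M^{-1}$.

## 6 Discussion

This paper has shown that a logarithmic barrier on the gating probabilities also decides where the agents go. For a generic regression problem with at least two inputs, it collects almost all of them at parameters that serve no input, and AM cannot retrieve them. The iteration count of [1] is unaffected, because the duality gap still closes on schedule. That gap, however, certifies only the gating probabilities for the current agents.

The effect comes from the size of the barrier. An entropy term [7] is at most $\log M$ per sample, so at $a=\tau M^{1+2/N}$ its global minimizers have asymptotically optimal error for every $\tau>0$.

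Theorem 2 concerns runs that come near the central path at least once in the stated range. It does not assert that every initialization does so. Open questions include the behavior of runs started at the analytic center, the exact limiting distribution when $\kappa>0$, and detachment for regression with a single input.
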